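# A Note on Distribution-Free Confidence Intervals for Maximum Linear Separation When the Number of Markers Grows

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study the largest ROC area attainable by a linear combination of $p$ markers, given two samples of which the smaller has size $N$. We construct a confidence interval that has at least its nominal coverage for every pair of distributions. If $p=o(N)$, the distributions are smooth with sub-Gaussian tails, and the ROC area falls off quadratically from a unique maximum, its length is of order at most $N^{-1/2}+(p/N)^{3/2}$. For comparable sample sizes, no distribution-free interval can improve this rate by more than a factor of order $\sqrt{\log N}$, even over normal populations. Under the same regularity conditions, a jackknife estimator is asymptotically as accurate as if the optimal combination were known, provided $p=o(N^{2/3})$.

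*Key words and phrases:* Measure of separation; Receiver operating characteristic curves; Linear combination; Increasing dimension; U-processes; Jackknife.

## 1 Introduction

Let $X$ and $Y$ be independent $p$-dimensional random vectors, $p\ge2$, with distributions $F$ and $G$. In a diagnostic study they hold the marker values of a diseased and of a healthy subject. The area under the receiver operating characteristic (ROC) curve of a linear score, and the maximum linear separation (MLS) of the two populations, are
$$\rho(a)=P\{a'X>a'Y\},\qquad \rho=\sup_{|a|=1}\rho(a).\tag{1.1}$$
Given independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, with $N=\min(n,m)$, their empirical versions are
$$\hat\rho(a)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m I\{a'X_i>a'Y_j\},\qquad \hat\rho=\max_{|a|=1}\hat\rho(a).\tag{1.2}$$

Normal populations were treated in [13, 16]. Vexler, Liu, Schisterman and Wu [18] dropped normality. Working with $p=2$, they gave conditions for an optimal combination to exist, obtained consistency of $\hat\rho$, and derived distribution-free upper confidence bounds of the form $\hat\rho+O(N^{-1/2})$. For fixed $p$, finer asymptotic results follow from the theory of the maximum rank correlation estimator [15]; see also [3, 7] for confidence intervals. When $p$ grows, Vapnik–Chervonenkis theory gives $\hat\rho-\rho=O_P(\sqrt{p/N})$ for all distributions (e.g. [4]). Fan, Han, Li and Zhou [5] obtain the rate $\sqrt{p/N}$ for the coefficients of rank estimators, and normal approximations under requirements stronger than $p^2/N\to0$.

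Overfitting is an obstacle to going further. Even for normal populations, $\hat\rho$ is too large by a term of order $p/N$ (Section 4). Hence this estimator, and the upper bounds built on it, lose root-$N$ accuracy once $p$ is of larger order than $\sqrt N$. Can this term be removed without giving up distribution-free coverage? If so, how many markers can be handled?

We answer the first question, and the second up to a logarithm. Call $(F,G)$ *regular* if it satisfies the smoothness, tail and curvature conditions (A1) and (A2) below.

* Our main result, Proposition 3.3, gives a two-sided interval whose coverage is guaranteed in finite samples for **all** $F$ and $G$. For regular pairs and $p=o(N)$, its length is $O_P\{N^{-1/2}+(p/N)^{3/2}\}$. The length is thus $O_P(N^{-1/2})$ for $p=O(N^{2/3})$.
* Proposition 3.4 shows that, for $n\asymp m$ and $p=o(N)$, every distribution-free interval has length at least of order $N^{-1/2}+(p/N)^{3/2}/\sqrt{\log N}$ at some regular normal pair. The exponent $2/3$ therefore cannot be raised.
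* Proposition 3.2 shows that, for regular pairs and $p=o(N^{2/3})$, a jackknifed $\hat\rho$ differs by $o_P(N^{-1/2})$ from the Mann–Whitney statistic of the unknown optimal combination.

We are not aware of earlier distribution-free intervals for $\rho$ that have root-$N$ length beyond $p\asymp\sqrt N$. Several of our tools are classical. Quadratic expansion of a rank criterion goes back to [15], and moment inequalities for its degenerate part were used in [4]. An optimal value is bracketed by in-sample and hold-out values in [10]. Unbiased estimation of a squared norm, and its use in confidence sets, are found in [1, 14]. The lower bound follows the testing approach of [9]. The additional steps here are a cubic bound on the remainder of the quadratic expansion in growing dimension, and an interval that measures this remainder from the data, so that coverage does not rest on it.

Section 2 introduces the regularity conditions. Section 3 contains the estimator, the interval and the lower bound. Section 4 works out a normal example, and Section 5 discusses what remains open.

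## 2 Local behavior of the ROC area

The following assumptions involve a constant $K$ that does not depend on $p$. They are used to assess accuracy, and never for coverage.

(A1) *Smoothness of projections:* If $Q$ is a matrix with at most three rows, and these are orthonormal, then $QX$ and $QY$ have twice continuously differentiable densities. These densities and their partial derivatives of orders one and two are bounded in absolute value by $K\exp(-|x|^2/K)$.

(A2) *Curvature of the peak:* There is a unit vector $a_o$ such that $\rho(a)\le\rho(a_o)-|a-a_o|^2/K$ for all unit vectors $a$.

Condition (A1) holds, for instance, when arbitrary uniformly sub-Gaussian marker vectors are observed with independent $\mathbf N(0,\sigma^2I)$ measurement errors, $\sigma>0$ being fixed. Condition (A2) is a quantitative form of the unique-peak condition of [18]. Both hold for normal populations with bounded means, a mean difference bounded away from zero, and covariance eigenvalues bounded away from zero and infinity.

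Below, $c$ and $C$ denote positive constants that depend only on $K$, unless stated otherwise. In asymptotic statements $N\to\infty$, while $p$, $F$ and $G$ may change with $N$ and $K$ stays fixed. The standard normal density and distribution function are $\phi$ and $\Phi$.

Fix a unit vector $b$, and let $\Pi$ be the projection onto $b^\perp$. For a bandwidth $h>0$ put
$$\psi(z)=h^{-1}\phi(b'z/h)\,\Pi z,\qquad \psi_1(x)=E\psi(x-Y),\qquad \psi_2(y)=E\psi(X-y).$$
Thus $\psi(z)$ is the gradient at $\theta=0$ of the smoothed indicator $\Phi\{(b+\theta)'z/h\}$, $\theta\in b^\perp$. Also put
$$f_{1,a}(x)=P\{a'x>a'Y\},\qquad f_{2,a}(y)=P\{a'X>a'y\}.$$

**Proposition 2.1** *Suppose (A1) holds. There are a vector $\gamma\in b^\perp$, a symmetric operator $H$ on $b^\perp$ with $\|H\|\le C$, and maps $\ell_1,\ell_2$ into $b^\perp$ with $E\ell_1(X)=E\ell_2(Y)=\gamma$, such that the following hold for $\theta,\tilde\theta,u\in b^\perp$ with $|\theta|,|\tilde\theta|\le\beta\le1$ and $|u|=1$.*

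*(i) $|\rho(b+\theta)-\rho(b)-\gamma'\theta+\frac12\theta'H\theta|\le C|\theta|^3$.*

*(ii) Let $e_{i,\theta}=f_{i,b+\theta}-f_{i,b}-\theta'\ell_i$, and let $x_V$ be the projection of $x$ onto $V=\mathrm{span}(\theta,\tilde\theta)$. Then*
$$|e_{i,\theta}(x)-e_{i,\tilde\theta}(x)|\le C\beta|\theta-\tilde\theta|(1+|x_V|^2).$$

*(iii) We have $E\{u'\psi(X-Y)\}^2\le C/h$, and*
$$|u'\ell_i(x)|\le C(1+|u'x|),\qquad |u'\{\psi_i(x)-\ell_i(x)\}|\le Ch^2(1+|u'x|).$$

*(iv) If (A2) also holds and $|b-a_o|\le c$, then $H\ge cI$ and $|\gamma|\le C|b-a_o|$.*

**Proof.** Let $V\subset b^\perp$ have dimension at most two, and let $q(s,v)$ be the density of $(b'Y,Y_V)$. For $\theta\in V$,
$$f_{1,b+\theta}(x)=\int_V\int_{-\infty}^{b'x+\theta'(x_V-v)}q(s,v)\,ds\,dv .$$
By (A1) we may differentiate three times in $\theta\in V$. The derivative of order $j=1,2,3$ is
$$\int_V(x_V-v)^{\otimes j}\,\partial_s^{j-1}q\{b'x+\theta'(x_V-v),v\}\,dv,\tag{2.3}$$
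and its norm is at most $C(1+|x_V|)^j$. The function $f_{2,b+\theta}$ is treated in the same way.

The first directional derivative at $0$ is linear on every plane $V$, so it is linear on $b^\perp$. This defines $\ell_1$ and $\ell_2$. The bound for $j=2$ gives (ii).

Since $\rho(a)=Ef_{1,a}(X)=Ef_{2,a}(Y)$, the function $\rho(b+\theta)$ has three derivatives bounded by $C$ on each $V$. Its first derivative at $0$ is $\gamma=E\ell_1(X)=E\ell_2(Y)$. Its second directional derivative at $0$ is a quadratic form on every plane. By the parallelogram law it is a quadratic form on $b^\perp$, which we call $-H$. Taylor's theorem gives (i).

For (iii), take $V=\mathrm{span}(u)$. The bound on $\ell_1$ is (2.3) with $j=1$. The quantity $u'\psi_1(x)$ is obtained from $u'\ell_1(x)$ by convolving $q$ in $s$ with the $\mathbf N(0,h^2)$ density, which changes $q$ by at most $Ch^2e^{-v^2/K}$. The same applies for $i=2$. The second moment bound follows by integrating first over $b'Y$.

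For (iv), write $a_o$ as a positive multiple of $b+\theta_o$, where $\theta_o\in b^\perp$ and $|\theta_o|\le2|b-a_o|$. The map $\theta\mapsto(b+\theta)/|b+\theta|$ is bi-Lipschitz on the unit ball, with absolute constants. So for $|\theta_o|<\delta\le1/2$, (A2) and (i) yield
$$-c\delta^2\ge\rho(b+\theta_o+\delta u)-\rho(b+\theta_o)\ge\delta u'(\gamma-H\theta_o)-\tfrac12\delta^2u'Hu-C\delta^3 .$$
Maximizing over $u$ gives $|\gamma|\le C\delta$. Adding the inequalities for $u$ and $-u$ gives $u'Hu\ge2c-C\delta$. Letting $\delta\downarrow|\theta_o|$ proves (iv). ∎

## 3 Nonparametric estimation of ρ

Throughout this section,
$$r=\max\{(p/N)^{1/2},\,N^{-1/4}\}.\tag{3.4}$$
In particular $p\le Nr^2$ and $N^{-1/2}\le r^2$.

Let $F_n$ and $G_m$ be the empirical distributions, and write $Ff=\int f\,dF$. For a kernel $k(x,y)$, put
$$U(k)=\iint k\,d(F_n-F)\,d(G_m-G).$$
Then $EU(k)^2\le\|k\|_2^2/(nm)$, where the norm is that of $L_2(F\times G)$. With $k_a(x,y)=I\{a'x>a'y\}$, the Hoeffding decomposition reads
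$$\hat\rho(a)=\rho(a)+(F_n-F)f_{1,a}+(G_m-G)f_{2,a}+U(k_a).\tag{3.5}$$

We use Bernstein's inequality and the volume bound for nets in their usual forms [2, 17]. We also need the inequality of Giné, Latała and Zinn [6, Theorem 3.3]. Applied to the doubly centered version of a bounded kernel $k$, it gives an absolute constant $L$ such that, for every $q>0$, with probability at least $1-Le^{-q}$,
$$|U(k)|\le L\left\{\frac{\sqrt q}{N}\|k\|_2+\frac qN\|k\|_{\rm op}+\Big(\frac qN\Big)^{3/2}\|k\|_{*}+\Big(\frac qN\Big)^2\|k\|_\infty\right\}.\tag{3.6}$$
Here $\|k\|_{\rm op}$ is the norm of the integral operator from $L_2(G)$ to $L_2(F)$, and $\|k\|_*^2$ is the larger of $\sup_x\int k^2dG$ and $\sup_y\int k^2dF$.

### 3.1 Quadratic approximation of the empirical ROC area

For a fixed unit vector $b$, let
$$\xi=(F_n-F)\ell_1+(G_m-G)\ell_2 .$$
Under (A1), Proposition 2.1(iii) gives $\mathrm{Cov}(\xi)\le(C/N)I$, and hence $E|\xi|^2\le Cr^2$.

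**Proposition 3.1** *Suppose (A1) holds and $p\le N$. For each fixed unit vector $b$, with probability at least $1-Ce^{-Nr^2}$,*
$$\left|\hat\rho(b+\theta)-\hat\rho(b)-(\gamma+\xi)'\theta+\tfrac12\theta'H\theta\right|\le C(r^3+|\theta|^3)\tag{3.7}$$
*for all $\theta\in b^\perp$ with $|\theta|\le1$.*

**Proof.** Fix $\beta\in[r,1]$. We show that the left side of (3.7) is at most $C\beta^3$ on the ball $|\theta|\le\beta$, with probability at least $1-Ce^{-N\beta^2}$. A union bound over $\beta=r,2r,4r,\dots$ and $\beta=1$ then gives the result. By (3.5) and Proposition 2.1(i), it suffices to bound
$$(F_n-F)e_{1,\theta},\qquad (G_m-G)e_{2,\theta},\qquad U(k_{b+\theta}-k_b).$$

Choose $\beta2^{-j}$-nets $\mathcal N_j$ of the ball, with $\mathcal N_0=\{0\}$ and $|\mathcal N_j|\le(3\cdot2^j)^p$. For $j\ge1$, link each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$. Put $q_j=4jN\beta^2$. Since $p\le N\beta^2$,
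$$\sum_{j\ge1}|\mathcal N_j|e^{-q_j}\le Ce^{-N\beta^2}.\tag{3.8}$$

*Step 1: the linear terms.* By Proposition 2.1(ii) and (A1), the increment of $e_{1,\theta}(X)$ along a link of level $j$ has sub-exponential norm at most $C\beta^22^{-j}$. By Bernstein's inequality, with probability at least $1-2e^{-q_j}$, the increment of $(F_n-F)e_{1,\theta}$ is at most
$$C\beta^22^{-j}\{(q_j/N)^{1/2}+q_j/N\}\le Cj2^{-j}\beta^3$$
in absolute value. Use (3.8), sum over $j$, and extend from the nets by continuity in $\theta$. This gives $\sup_\theta|(F_n-F)e_{1,\theta}|\le C\beta^3$. The second linear term is handled identically.

*Step 2: kernels supported near ties.* Fix $\theta\in b^\perp$, a unit vector $u\in b^\perp$ and $0<\delta\le\beta$. Put $w(x)=1+|u'x|$, and suppose that
$$|k(x,y)|\le I\big\{|(b+\theta)'(x-y)|\le\delta\,(w(x)+w(y))\big\}.\tag{3.9}$$
We claim that, for each $j\ge1$, with probability at least $1-Ce^{-q_j}$,
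$$|U(k)|\le Cj^2\big(\beta^{5/2}\delta^{1/2}+\beta^{19/6}\big).\tag{3.10}$$

Given $x$ and the projection of $y$ onto $\mathrm{span}(\theta,u)$, the event in (3.9) confines $b'y$ to an interval of length $2\delta(w(x)+w(y))$. Integrating first over $b'y$ and using (A1), and then exchanging the roles of $x$ and $y$, we obtain
$$\int|k(x,y)|w(y)\,dG(y)\le C\delta w(x),\qquad \int|k(x,y)|w(x)\,dF(x)\le C\delta w(y).\tag{3.11}$$

Let $\tau=\beta^{-2/3}$ and $k^\circ=k\,I\{w(x)\le\tau,\ w(y)\le\tau\}$. By (3.11), $\|k^\circ\|_2^2\le C\delta$ and $\|k^\circ\|_*^2\le C\delta\tau$. Moreover $\|k^\circ\|_{\rm op}\le C\delta$, by (3.11) and the Cauchy–Schwarz inequality in the form
$$\Big(\iint|k|\,|f(x)g(y)|\Big)^2\le\iint|k|f(x)^2\frac{w(y)}{w(x)}\cdot\iint|k|g(y)^2\frac{w(x)}{w(y)},$$
where the integrals are with respect to $F\times G$. Thus (3.6) gives
$$|U(k^\circ)|\le Cj^2\{\beta(\delta/N)^{1/2}+\beta^2\delta+\beta^3(\delta\tau)^{1/2}+\beta^4\}.$$
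This is within the bound (3.10), because $N^{-1/2}\le\beta^2$ and $\delta\le\beta$.

For the rest of the kernel,
$$|U(k-k^\circ)|\le2(F_n+F)\{w>\tau\}+2(G_m+G)\{w>\tau\}.$$
By (A1), $F\{w>\tau\}\le Ce^{-2c\tau^2}\le C\beta^4$. Consequently
$$E\exp\big(c\tau^2nF_n\{w>\tau\}\big)\le\exp\big(Cne^{-c\tau^2}\big).$$
By Markov's inequality, with probability at least $1-e^{-q_j}$,
$$F_n\{w>\tau\}\le C\tau^{-2}\big(q_j/n+e^{-c\tau^2}\big)\le Cj\beta^{10/3}.$$
The same bounds hold for $G$ and $G_m$. This proves (3.10).

*Step 3: chaining the degenerate term.* For a link $(\theta,\tilde\theta)$ of level $j$, the kernel $k_{b+\theta}-k_{b+\tilde\theta}$ satisfies (3.9), with $u$ proportional to $\theta-\tilde\theta$ and $\delta=\beta2^{1-j}$. Let $J\ge1$ be the least integer with $\beta2^{-J}\le\beta^6$, so that $J\le C\log(e/\beta)$. By (3.8) and (3.10), with the required probability,
$$\max_{\theta\in\mathcal N_J}|U(k_{b+\theta}-k_b)|\le C\beta^3\sum_{j\ge1}j^22^{-j/2}+CJ^3\beta^{19/6}\le C\beta^3 .$$

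*Step 4: points outside the last net.* Let $\tilde\theta$ be any other point of the ball. Choose $\theta\in\mathcal N_J$ within distance $\beta^6$ of it, and let $u$ be the direction of $\tilde\theta-\theta$. With $k^0_\theta=I\{|(b+\theta)'(x-y)|\le2\beta^4\}$, we have
$$|k_{b+\tilde\theta}-k_{b+\theta}|\le k_\theta^0+I\{|u'x|>\beta^{-2}\}+I\{|u'y|>\beta^{-2}\}.\tag{3.12}$$
It suffices to show that the right side has integral at most $C\beta^3$ under $(F_n+F)\times(G_m+G)$.

The integral of $k^0_\theta$ in $x$ under $F$, or in $y$ under $G$, is at most $C\beta^4$. Therefore
$$\iint k^0_\theta\,d(F_n+F)\,d(G_m+G)\le|U(k_\theta^0)|+C\beta^4 .$$
The kernel $k^0_\theta$ satisfies (3.9) with $\delta=\beta^4$. So (3.8) and (3.10), with $j=J$, give $|U(k^0_\theta)|\le C\beta^3$ for all $\theta\in\mathcal N_J$.

Finally, apply Bernstein's inequality on a $1/4$-net of the unit sphere with at most $9^p$ points. Since $p\le N$, with probability at least $1-Ce^{-N}$,
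$$\sup_{|u|=1}\{F_n(u'x)^2+G_m(u'y)^2\}\le C.\tag{3.13}$$
The same bound holds for $F$ and $G$. By Chebyshev's inequality, the last two terms of (3.12) have integrals at most $C\beta^4$, uniformly in $u$. ∎

### 3.2 Root-N consistency of estimators of ρ

In this subsection we assume (A1), (A2) and $p=o(N)$, and take $b=a_o$. Then $\gamma=0$ and $H\ge cI$, by Proposition 2.1(iv).

We first locate the near-maximizers of $\hat\rho(a)$. For any nonnegative random variable $D=O_P(r^2)$,
$$\sup\{|a-a_o|:\ |a|=1,\ \hat\rho(a)\ge\hat\rho(a_o)-D\}=O_P(r).\tag{3.14}$$
To see this, note that
$$\sup_a|\hat\rho(a)-\rho(a)|\le\sup_S|F_n(S)-F(S)|+\sup_S|G_m(S)-G(S)|,$$
where $S$ ranges over halfspaces. By the Vapnik–Chervonenkis bound [17, Section 8.3], the right side has expectation at most $C\sqrt{p/N}$. Hence, by (A2), the set in (3.14) lies within $o_P(1)$ of $a_o$. Writing its elements as positive multiples of $a_o+\theta$, we get from (3.7)
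$$c|\theta|^2\le D+|\xi||\theta|+C(r^3+|\theta|^3).$$
The term $C|\theta|^3$ can be absorbed on the left, and (3.14) follows.

Now suppose that $n$ and $m$ are even, and divide each sample into halves. Let $\hat\rho_{\rm I}$ and $\hat\rho_{\rm II}$ be the estimator $\hat\rho$ computed from the first halves and from the second halves. The half-sample jackknife of Quenouille [12] is
$$\tilde\rho=2\hat\rho-\tfrac12(\hat\rho_{\rm I}+\hat\rho_{\rm II}).$$
Let $\Sigma_1$ and $\Sigma_2$ be the covariances of $\ell_1(X)$ and $\ell_2(Y)$, and define
$$B_{nm}=\tfrac12\,\mathrm{tr}\{H^{-1}(\Sigma_1/n+\Sigma_2/m)\},\qquad \sigma^2_{nm}=\mathrm{Var}\,\hat\rho(a_o).$$

**Proposition 3.2** *Suppose (A1) and (A2) hold, $p=o(N)$, and $n,m$ are even. Then*
$$\hat\rho=\hat\rho(a_o)+B_{nm}+O_P(r^3),\qquad \tilde\rho=\hat\rho(a_o)+O_P(r^3).\tag{3.15}$$
*If $p=o(N^{2/3})$, then $\tilde\rho-\hat\rho(a_o)=o_P(N^{-1/2})$. If in addition $N\sigma_{nm}^2$ is bounded away from zero, then $(\tilde\rho-\rho)/\sigma_{nm}\to\mathbf N(0,1)$ in distribution.*

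**Proof.** Apply (3.7) at an empirical maximizer, which is within $O_P(r)$ of $a_o$ by (3.14), and at $\theta=H^{-1}\xi$. The resulting upper and lower bounds give
$$\hat\rho=\hat\rho(a_o)+\tfrac12\xi'H^{-1}\xi+O_P(r^3).$$
The quadratic term has mean $B_{nm}$. Expand it in the $n+m$ independent centered summands of $\xi$. The off-diagonal part has variance at most $C\,\mathrm{tr}\{\mathrm{Cov}(\xi)^2\}\le Cp/N^2$. The diagonal part has variance at most $Cp^2/N^3$, because Proposition 2.1(iii) gives $E|\ell_1(X)|^4+E|\ell_2(Y)|^4\le Cp^2$. Since $\sqrt p/N\le r^3$, the first expansion follows.

The same expansion holds for each half, with $2B_{nm}$ in place of $B_{nm}$, so these terms cancel in $\tilde\rho$. By (3.5), $\hat\rho(a_o)$ differs from the average of its two half-sample versions only through degenerate terms, which are $O_P(1/N)$. This gives the second expansion.

If $p=o(N^{2/3})$, then $r^3=o(N^{-1/2})$. By (3.5), $\hat\rho(a_o)-\rho$ is a sum of independent centered terms bounded by $1/N$, plus an uncorrelated term of variance at most $N^{-2}$. Lindeberg's theorem gives the last assertion. ∎

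### 3.3 Distribution-free confidence intervals for ρ

The jackknife relies on (A1) and (A2). The interval below does not need them for coverage, because its width includes the observed departure of the empirical ROC area from a quadratic function.

Let $N\ge4$, $0<\alpha<1$ and
$$M=\lfloor N/4\rfloor,\qquad t=\log(18/\alpha),\qquad \varepsilon=\{t/(2M)\}^{1/2}.$$
Form four disjoint blocks, each with $M$ observations from either sample. Let $\hat\rho_i(a)$ be the empirical ROC area in block $i$. All choices below are to be made measurably.

1. Let $b$ be a unit vector maximizing $\hat\rho_3$.

2. Choose a vector $v\in b^\perp$ and a symmetric operator $A$ on $b^\perp$ that minimize, to within $r^3$,
$$\sup_{\theta\in b^\perp,\ |\theta|\le r}\left|\hat\rho_4(b+\theta)-\hat\rho_4(b)-v'\theta+\tfrac12\theta'A\theta\right|.$$
If $A$ is not positive definite, report $\mathcal I=[0,1]$. Otherwise put $T=A^{-1/2}$.

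3. Take the bandwidth $h=r$. For $i=1,2$, let $\hat g_i$ be the average of $T\psi(z)I\{|z|^2\le M\}$ over the $M^2$ differences $z=X_j-Y_l$ in block $i$. Let $\lambda_i$ be the largest eigenvalue of the average of $zz'$ over the same differences. Put
$$\hat s=\frac{\|T\|}{r\sqrt M}\Big\{\sqrt{2t\max(\lambda_1,\lambda_2)}+3t\Big\}.$$

4. Let $\mathcal S=\{a:|a|=1,\ \hat\rho_1(a)\ge\hat\rho_1(b)-2\varepsilon\}$. Let $\hat r$ be the least number, no smaller than $|\hat g_2|+\hat s$, such that each $a\in\mathcal S$ is a positive multiple of some $b+T\theta$ with $\theta\in b^\perp$ and $|\theta|\le\hat r$. If there is no such number, report $\mathcal I=[0,1]$.

5. Otherwise compute
$$\hat D=\sup_{\theta\in b^\perp,\ |\theta|\le\hat r}\left|\hat\rho_1(b+T\theta)-\hat\rho_1(b)-\hat g_1'\theta+\tfrac12|\theta|^2\right|,$$
and report the closed interval
$$\mathcal I=\hat\rho_1(b)+\tfrac12\hat g_1'\hat g_2\ \pm\ (\hat D+\varepsilon+2\hat s\hat r).\tag{3.16}$$

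The construction does not use $K$.

**Proposition 3.3** *(i) For all $p\ge2$, all $n,m\ge4$ and all distributions $F$ and $G$,*
$$P\{\rho\in\mathcal I\}\ge1-\alpha .$$
*(ii) If (A1) and (A2) hold, $\alpha$ is fixed and $p=o(N)$, then*
$$\mathrm{length}(\mathcal I)=O_P\{N^{-1/2}+(p/N)^{3/2}\}.$$

**Proof.** (i) Let a bar denote averaging over the $M^2$ pairs of a block. Such an average is the mean, over the $M$ cyclic pairings, of averages of $M$ independent terms. By Jensen's inequality, its moment generating function is at most that of a single such average [8]. The usual exponential inequalities therefore apply. In particular, for fixed $a$,
$$P\{|\hat\rho_1(a)-\rho(a)|>\varepsilon\}\le2e^{-t}.\tag{3.17}$$

Next we derive an empirical Bernstein bound, as in [11]. Let $\chi$ be a kernel with $|\chi|\le B$ and $E\chi^2=\sigma^2$. By Bernstein's inequality and the sub-Gaussian lower tail of nonnegative variables [2], with probability at least $1-3e^{-t}$,
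$$|\bar\chi-E\chi|\le\sigma\sqrt{2t/M}+\frac{2Bt}{3M},\qquad \overline{\chi^2}\ge\sigma^2-\sigma B\sqrt{2t/M}.$$
The second inequality implies $\sigma\le(\overline{\chi^2})^{1/2}+B\sqrt{2t/M}$. Hence
$$|\bar\chi-E\chi|\le\big(2t\,\overline{\chi^2}/M\big)^{1/2}+3Bt/M .$$

Condition on blocks 3 and 4. We may assume that $A$ is positive definite. Let $g$ be the common conditional mean of $\hat g_1$ and $\hat g_2$. For fixed $u\in b^\perp$, take $\chi=u'T\psi(z)I\{|z|^2\le M\}$. Then
$$|\chi|\le|u|\,\|T\|\sqrt M/r,\qquad \overline{\chi^2}\le|u|^2\|T\|^2\lambda_i/r^2\ \text{ in block } i.$$
Therefore
$$P\{|u'(\hat g_i-g)|>\hat s|u|\}\le3e^{-t},\qquad i=1,2.\tag{3.18}$$
By conditioning also on block 2, (3.18) holds for $i=1$ and $u=\hat g_2$.

Fix $\zeta>0$ and a unit vector $a_*$ with $\rho(a_*)\ge\max\{\rho(b),\rho-\zeta\}$. If $a_*'b>0$, write $a_*$ as a positive multiple of $b+T\theta_*$. Otherwise put $\theta_*=0$. Apply

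* (3.17) to $a=b$, $a_*$ and $b+Tg$;
* (3.18) with $i=1$ to $u=\theta_*$, $g$ and $\hat g_2$;
* (3.18) with $i=2$ to $u=g$.

With probability at least $1-18e^{-t}=1-\alpha$, none of these deviations occurs. We work on this event, and may assume that $\hat r$ exists.

The bounds at $a_*$ and $b$ show that $a_*\in\mathcal S$. Thus $a_*'b>0$ and $|\theta_*|\le\hat r$. Also $|g|^2\le g'\hat g_2+\hat s|g|$, so that $|g|\le|\hat g_2|+\hat s\le\hat r$. We may therefore use the definition of $\hat D$ at both $\theta_*$ and $g$. At $\theta_*$ it gives
$$\begin{aligned}\rho-\zeta&\le\hat\rho_1(b)+\hat g_1'\theta_*-\tfrac12|\theta_*|^2+\hat D+\varepsilon\\&\le\hat\rho_1(b)+\tfrac12|g|^2+\hat s\hat r+\hat D+\varepsilon,\end{aligned}$$
since $g'\theta_*-\frac12|\theta_*|^2\le\frac12|g|^2$. At $g$ it gives
$$\begin{aligned}\rho\ge\rho(b+Tg)&\ge\hat\rho_1(b)+\hat g_1'g-\tfrac12|g|^2-\hat D-\varepsilon\\&\ge\hat\rho_1(b)+\tfrac12|g|^2-\hat s\hat r-\hat D-\varepsilon.\end{aligned}$$
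Finally,
$$\big||g|^2-\hat g_1'\hat g_2\big|\le|g'(g-\hat g_2)|+|\hat g_2'(g-\hat g_1)|\le2\hat s\hat r .$$
Thus $\rho$ is within $\zeta$ of $\mathcal I$ with probability at least $1-\alpha$. Letting $\zeta\downarrow0$ proves (i).

(ii) Since $M\asymp N$, the earlier results apply to each block, with $r$ changed only by a bounded factor. By (3.14), $|b-a_o|=O_P(r)$. Condition on $b$, let $\gamma$ and $H$ refer to this $b$, and let $\xi_i$ be the vector $\xi$ of block $i$. By Proposition 2.1(iv), $|\gamma|=O_P(r)$, and $H\ge cI$ with probability tending to one.

By Proposition 3.1, the polynomial $(\gamma+\xi_4)'\theta-\frac12\theta'H\theta$ has error $O_P(r^3)$ in step 2. The fitted polynomial therefore differs from it by $O_P(r^3)$ on $|\theta|\le r$. Comparing even parts gives
$$\|A-H\|=O_P(r).\tag{3.19}$$
So $A$ is positive definite with probability tending to one, and $\|T\|$ and $\|T^{-1}\|$ are $O_P(1)$. By (3.13), $\lambda_i=O_P(1)$, whence
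$$\hat s=O_P(r^{-1}N^{-1/2})=O_P(r).$$

By (A1) and a union bound over a $1/2$-net of the sphere, the largest squared norm of an observation in the blocks is $O_P(p+\log N)=o_P(M)$. Thus the truncation in step 3 is inactive with probability tending to one. Let $\bar\psi^{(i)}$ be the untruncated average of $\psi$ in block $i$. Decompose it as in (3.5). Proposition 2.1(iii) bounds the squared bias, the linear terms and the degenerate term, giving
$$E|\bar\psi^{(i)}-\gamma-\xi_i|^2\le C\Big(r^4+\frac{pr^4}{N}+\frac{p}{rN^2}\Big)\le Cr^4 .$$
It follows that
$$|\hat g_i-T(\gamma+\xi_i)|=O_P(r^2),\qquad |\hat g_i|=O_P(r).\tag{3.20}$$

Proposition 2.1(i), applied at $a_o$, gives $\rho-\rho(b)=O_P(r^2)$. As $b$ is independent of block 1 and $N^{-1/2}\le r^2$, we have
$$\hat\rho_1(b)-2\varepsilon\ge\hat\rho_1(a_o)-O_P(r^2).$$
By (3.14), $\mathcal S$ lies within $O_P(r)$ of $a_o$, and hence of $b$. Therefore $\hat r$ exists with probability tending to one, and $\hat r=O_P(r)$.

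Now (3.7), (3.19) and (3.20) yield
$$\hat D\le O_P(r^3)+|\hat g_1-T(\gamma+\xi_1)|\,\hat r+\tfrac12\|T(A-H)T\|\,\hat r^2=O_P(r^3).$$
Also $\varepsilon+2\hat s\hat r=O_P(N^{-1/2})$. Since $r^3\le N^{-3/4}+(p/N)^{3/2}$, part (ii) follows. ∎

### 3.4 Limits of distribution-free confidence bounds

Let $\mathcal G$ be the family of pairs
$$F_\mu=\mathbf N(\mu,I),\qquad G_0=\mathbf N(0,I),\qquad 1\le|\mu|\le2 .\tag{3.21}$$
Here $\rho(a)=\Phi(a'\mu/\sqrt2)$ for unit $a$. So (A1) and (A2) hold with $a_o=\mu/|\mu|$ and an absolute constant $K$.

**Proposition 3.4** *Let $0<\alpha<1/3$ be fixed, $n\asymp m$ and $p=o(N)$, and put*
$$\Delta_N=N^{-1/2}+\frac{(p/N)^{3/2}}{\sqrt{\log N}} .$$
*Suppose a statistic $\bar\rho$ satisfies $P\{\rho\le\bar\rho\}\ge1-\alpha$ whenever $F$ and $G$ have positive, infinitely differentiable densities. Then, for all large $N$, some pair in $\mathcal G$ has*
$$P\{\bar\rho-\rho\ge c_0\Delta_N\}\ge1-2\alpha,$$
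*where $c_0>0$ depends only on $\alpha$ and the bounds on $n/m$. Consequently, any interval with coverage at least $1-\alpha$ for all such $F$ and $G$ has length at least $c_0\Delta_N$ with probability at least $1-3\alpha$, at some pair in $\mathcal G$.*

**Proof.** The statement on intervals follows by taking $\bar\rho$ to be the upper endpoint. For the first statement, it suffices to treat whichever term of $\Delta_N$ is larger. Constants in this proof may depend on $\alpha$ and the bounds on $n/m$.

For the term $N^{-1/2}$, compare a unit vector $\mu$ with $(1+\alpha n^{-1/2})\mu$. The two laws of the data are within $\alpha$ in total variation, and the values of $\rho$ differ by at least $cN^{-1/2}$. Coverage at the second pair gives the assertion at the first.

For the other term we may assume $p\ge N^{2/3}$. Put $d=p-1$ and
$$\eta^2=\frac d{2(n+m)},\qquad h^2=\frac d{32\,n\log n}.$$
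Draw $\nu$ from $\mathbf N(0,I_d/n)$, and set $\mu=(\nu',1)'$. We compare $(F_\mu,G_0)$ with the pair defined by
$$dF^*_\mu=c_\mu^{-1}\{1+\eta\cos(\mu'x/h)\}\,dF_\mu,\qquad dG^*_\mu=\{1-\eta\sin(\mu'y/h)\}\,dG_0 .$$
For large $N$ these distributions have positive smooth densities. The normalizing constant satisfies $|c_\mu-1|\le e^{-1/(2h^2)}\le n^{-16}$.

*Step 1: the perturbation increases the MLS.* Suppose $\kappa=|\mu|\le2$, and let $\omega=\kappa/h$. Under $(F_\mu^*,G_\mu^*)$, the ROC area in direction $\mu$ is
$$c_\mu^{-1}\int\phi(s-\kappa)(1+\eta\cos\omega s)\{\Phi(s)+\eta\Psi(s)\}\,ds,$$
where two integrations by parts give, uniformly in $s$,
$$\Psi(s)=-\int_{-\infty}^s\phi(v)\sin(\omega v)\,dv=\omega^{-1}\phi(s)\cos\omega s+O(\omega^{-2}).$$
The coefficient of $\eta$ in the integral is
$$\int\phi(s-\kappa)\Phi(s)\cos(\omega s)\,ds-\int\phi(v)\Phi(\kappa-v)\sin(\omega v)\,dv,$$
which is $O(\omega^{-3})$ by three integrations by parts. The coefficient of $\eta^2$ is
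$$\omega^{-1}\int\phi(s-\kappa)\phi(s)\cos^2(\omega s)\,ds+O(\omega^{-2})\ge ch .$$
Both $\eta h^3$ and $n^{-16}$ are $o(\eta^2h)$. So the MLS of the perturbed pair is at least $\Phi(\kappa/\sqrt2)+3\Delta$, where
$$\Delta=c\eta^2h\asymp(p/N)^{3/2}/\sqrt{\log N}.$$

Under the prior, $\kappa^2=1+d/n+O_P(\sqrt d/n)$, and $\sqrt d/n=o(\Delta)$ because $p\ge N^{2/3}$. Put $\rho_0=\Phi\{\sqrt{(1+d/n)/2}\}$. With prior probability tending to one,
$$|\mu|\le2,\qquad \rho(F_\mu,G_0)\le\rho_0+\Delta,\qquad \rho(F^*_\mu,G^*_\mu)\ge\rho_0+2\Delta.\tag{3.22}$$

*Step 2: the perturbation cannot be detected.* Let $P_0$ and $P_1$ be the laws of the data under the normal and the perturbed pairs, averaged over $\nu$. Let $\Lambda_\nu$ be the likelihood ratio of the perturbed to the normal pair for fixed $\nu$. All expectations in this step refer to the normal model, in which
$$dP_1/dP_0=E(\Lambda_\nu\mid\text{data}).$$
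The posterior of $\nu$ is $\mathbf N\{\bar X/2,\ I_d/(2n)\}$, where $\bar X$ is the sample mean of the first $d$ coordinates of the $X_i$. Let $\tilde\nu$ be a draw from this posterior, independent of $\nu$ given the data, and put $\tilde\mu=(\tilde\nu',1)'$. Then
$$E(dP_1/dP_0)^2=E\Lambda_\nu\Lambda_{\tilde\nu},\qquad \nu-\tilde\nu\sim\mathbf N(0,I_d/n).$$

Given $\nu$, the data are normal with identity covariance. Conditioning also on $\tilde\nu$ raises the precision of each coordinate of $\bar X$ from $n$ to $3n/2$, and leaves the orthogonal components of the data unchanged. So, given $(\nu,\tilde\nu)$, the data are normal with covariance at least $\frac23I$. Their characteristic function at $(u_1,\dots,u_{n+m})$ has modulus at most $\exp(-\sum_i|u_i|^2/3)$.

Apart from the normalizing constants, each observation contributes a trigonometric polynomial to the product $\Lambda_\nu\Lambda_{\tilde\nu}$. Written in complex exponentials, it consists of

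* the constant $1$;
* terms with frequencies $\pm(\mu-\tilde\mu)/h$, whose coefficients have total modulus $\eta^2/2$;
* terms with frequencies of length at least $1/h$, whose coefficients have total modulus at most $3$.

Expand the product and bound each term by the characteristic function. This gives, uniformly in $\nu$ and $\tilde\nu$,
$$\begin{aligned}E(\Lambda_\nu\Lambda_{\tilde\nu}\mid\nu,\tilde\nu)&\le(1-n^{-16})^{-2n}\Big\{1+\tfrac12\eta^2e^{-|\nu-\tilde\nu|^2/(3h^2)}+3e^{-1/(3h^2)}\Big\}^{n+m}\\&\le(1+o(1))\exp\Big\{\tfrac d4\,e^{-|\nu-\tilde\nu|^2/(3h^2)}\Big\}.\end{aligned}$$
If $|\nu-\tilde\nu|^2\ge d/(4n)$, the inner exponential is at most $n^{-8/3}$, and the bound is $1+o(1)$. By the chi-square Chernoff bound, the opposite event has probability at most $(e^{3/4}/4)^{d/2}\le e^{-0.3d}$. It therefore contributes at most $(1+o(1))e^{-0.05d}$. Hence $E(dP_1/dP_0)^2\to1$, and the total variation distance between $P_0$ and $P_1$ tends to zero.

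*Step 3: conclusion.* By coverage and (3.22), $P_1\{\bar\rho\ge\rho_0+2\Delta\}\ge1-\alpha-o(1)$. By Step 2, the same holds under $P_0$. Using (3.22) again and averaging over $\nu$, we find a pair in $\mathcal G$ for which $P\{\bar\rho\ge\rho+\Delta\}\ge1-\alpha-o(1)$. ∎

**Remark 3.1.** For $n\asymp m$ and $p=o(N)$, Propositions 3.3 and 3.4 locate the critical number of markers. Distribution-free intervals of length $O_P(N^{-1/2})$, uniformly over the pairs satisfying (A1) and (A2), exist if $p=O(N^{2/3})$. They do not exist, even with the length requirement restricted to $\mathcal G$, if $p/\{N^{2/3}(\log N)^{1/3}\}\to\infty$.

## 4 An example

The overfitting term can be computed for the normal pairs (3.21). Write $\kappa=|\mu|$ and take $b=a_o$. For $\theta\in a_o^\perp$ we have $\rho(a_o+\theta)=\Phi\{\kappa/\sqrt{2(1+|\theta|^2)}\}$. Differentiating this function and the functions $f_{i,a_o+\theta}$ gives
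$$H=\frac{\kappa e^{-\kappa^2/4}}{2\sqrt\pi}\,I,\qquad \ell_1(x)=\phi(a_o'x)\Pi x,\qquad \ell_2(y)=-\phi(\kappa-a_o'y)\Pi y .$$
Hence $\Sigma_1=\Sigma_2=(2\pi\sqrt3)^{-1}e^{-\kappa^2/3}I$ on $a_o^\perp$, and
$$B_{nm}=\frac{e^{-\kappa^2/12}}{2\sqrt{3\pi}\,\kappa}\,(p-1)\Big(\frac1n+\frac1m\Big).\tag{4.23}$$

By (3.15), if $p/\sqrt N\to\infty$ and $p=o(N)$, then $(\hat\rho-\rho)/B_{nm}\to1$ in probability. Every upper bound of the form $\hat\rho+O(N^{-1/2})$, including those of [18], then exceeds $\rho$ by an amount of exact order $p/N$. For $p\asymp N^{2/3}$ this excess has order $N^{-1/3}$, whereas the whole interval (3.16) has length $O_P(N^{-1/2})$.

## 5 Conclusion and discussion

The overfitting of the empirical MLS can be corrected while coverage is kept for all distributions. For regular populations this extends root-$N$ inference from about $N^{1/2}$ markers to $N^{2/3}$ markers. For comparable sample sizes the latter exponent is the best possible. The obstruction is a fine oscillation of both densities along the optimal direction, which raises the ROC area but cannot be detected, because that direction is not known precisely enough.

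Our upper and lower bounds on the length differ by at most a factor of order $\sqrt{\log N}$, and we have not closed this gap. The lower bound concerns distribution-free confidence statements, and does not show that the jackknife is the best point estimator under (A1) and (A2). Outside these conditions the interval remains valid but may be wide. Its constants are conservative, and, like $\hat\rho$ itself, it requires nonconvex optimization. Whether the same rate can be attained in polynomial time with distribution-free coverage is left open.
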